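# When Is an $L^1$-Local Infimum Gap an $L^\infty$-Local Gap? Smooth Impulsive Systems with Unconstrained or Scalar Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local infimum gap between a control-affine problem and its impulsive extension can be defined through the $L^1$-distance of the controls or through the $L^\infty$-distance of the trajectories. We show that the two notions differ, both for a smooth planar system with a point target and for a polynomial system. We then prove that this is exceptional for $C^\infty$ systems on $\mathbb R^n$ with $m$ pointwise independent controlled fields, when the control cone is $\mathbb R^m$ or, for $m=1$, a half-line. The notions can differ only at a *degenerate* process. Such a process, on a set of positive measure, is singular with vanishing Legendre–Clebsch coefficient or, for $m\ge2$, satisfies Goh conditions. At any other process, uniform approximations can be replaced by $L^1$-control approximations with exactly the same endpoints and no more energy, and the replacements are non-impulsive if the original ones are. If $m<n$, an open and dense set of systems has no degenerate process. For these systems the two notions of gap coincide, and so do the two notions of local minimizer, for all initial points, closed targets, continuous costs and energy bounds at once.

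## 1. Introduction

To speak of a *local* infimum gap between an optimal control problem and an extension of it, one must decide when two processes are close. Two choices are common:

i) their trajectories are close in $L^\infty$;

ii) their controls are close in $L^1$.

The second choice gives smaller neighborhoods, so every gap of the first kind is a gap of the second kind.

Warga [21] discovered that gaps are tied to abnormality. For the impulsive extension, an $L^\infty$-local gap was shown to imply abnormality in [16], and higher-order abnormality in [13]. A first-order result for the control distance was obtained in [9]. Recently Motta, Palladino and Rampazzo [14] proved that an $L^1$-local gap already implies higher-order abnormality, and in [15] they treated strict-sense minimizers. Part of their motivation is an example of Vinter [19], which shows that the topology matters for the extension by convexification. For the impulsive extension, however, the two kinds of gap seem never to have been compared. This leads to the following question:

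*At which processes can there be an $L^1$-local gap without an $L^\infty$-local gap?*

Earlier work gives information in two situations. If the reference control takes extreme values, weak convergence to it is strong [20], and the two topologies agree at that process; see [12] for the relation between Pontryagin and strong minima. Along singular arcs the topologies are different. There, local optimality is established for extremals of prescribed structure, under a coercivity or conjugate point condition; see [3, 18] and, for $L^1$ costs, [8, 1]. These results concern a given cost and target, and they do not deduce one kind of local optimality from the other.

We prove a comparison that involves neither cost nor target and assumes no structure of the reference control. For smooth systems with pointwise independent controlled fields and cone $\mathbb R^m$, or with one nonnegative control, a discrepancy forces an explicit degeneracy (Theorems 3.1 and 3.2). For $m<n$ this degeneracy is generically absent (Theorem 3.3). Discrepancies do occur (Theorem 3.4), so the gap hypothesis of [14] is strictly weaker than that of [13]. As a by-product, for generic systems with a bounded scalar input, a nowhere vanishing controlled field and $n\ge2$, every $L^1$-local minimizer of a Mayer problem is a strong local minimizer (Corollary 3.1).

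The difficulty is to remove the oscillations of a control without moving its endpoint, at a process where the endpoint map may have any corank. This is done in Lemmas 4.1–4.4. We do not treat the general cones, manifolds and $C^1$ data allowed in [14].

### 1.1. Notations

Let $f,g_1,\dots,g_m$ be $C^\infty$ vector fields on $\mathbb R^n$, and let $g$ be the matrix with columns $g_i$. The original system is
$$\dot x=f(x)+g(x)u,\qquad x(0)=\check x,\qquad u\in L^1([0,T],\mathcal C),$$
where $\mathcal C=\mathbb R^m$, or $m=1$ and $\mathcal C=\mathbb R_+$. Set $F:=(1,f)$, $G:=(0,g)$ and
$$\mathbf C:=\{(a,w)\in\mathbb R_+\times\mathcal C:\ a+|w|=1\}.$$
An *extended process* $z=(S,\omega,q,\beta)$ consists of $S>0$, a measurable control $\omega=(a,w):[0,S]\to\mathbf C$, and a solution $(q,\beta)$, with $q=(y^0,y)$, of
$$q'=aF(q)+G(q)w,\qquad \beta'=|w|,\qquad (q,\beta)(0)=(0,\check x,0).\tag{1.1}$$
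Our $a$ is the $w^0$ of [14]. The process is *strict-sense* if $a>0$ a.e. Such processes correspond to those of the original system through $t=y^0(s)$ and $u=w/a$.

Fix a closed target $\mathcal S\subseteq\mathbb R_+\times\mathbb R^n$, an energy bound $K\in(0,+\infty]$ and a continuous cost $\Psi$. A process is *feasible* if $q(S)\in\mathcal S$ and $\beta(S)\le K$. Problem $(P)$ is to minimize $\Psi(q(S))$ over feasible strict-sense processes, and $(P_e)$ is to minimize it over all feasible extended processes. We compare
$$\begin{aligned}
\mathrm d(z,\bar z)&:=|S-\bar S|+\|\omega-\bar\omega\|_{L^1(0,S\wedge\bar S)},\\
\mathrm d_\infty(z,\bar z)&:=|S-\bar S|+\|(q,\beta)-(\bar q,\bar\beta)\|_{L^\infty(\mathbb R_+)}.
\end{aligned}$$
Here and below, trajectories are prolonged by constants and controls by zero. By Gronwall's lemma, $\mathrm d$-convergence implies $\mathrm d_\infty$-convergence.

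**Definition 1.1.** Let $\delta\in\{\mathrm d,\mathrm d_\infty\}$. There is a *$\delta$-local infimum gap* at a feasible extended process $\bar z$ if, for some $r>0$,
$$\Psi(\bar q(\bar S))<\inf\{\Psi(q(S)):\ z\text{ feasible and strict-sense},\ \delta(z,\bar z)<r\}.$$

Since $\Psi$ is continuous, this happens exactly when $\bar z$ is not a $\delta$-limit of feasible strict-sense processes.

## 2. Some preliminaries

### 2.1. Relaxed pairs and Hamiltonians

Let $\hat{\mathbf C}$ be the convex hull of $\mathbf C$. It equals $\{a\ge0,\ a+|w|\le1\}$ if $\mathcal C=\mathbb R^m$, and $\mathbf C$ if $\mathcal C=\mathbb R_+$. A *relaxed pair* $(\omega,q)$ on $I=[s_-,s_+]$ consists of a measurable $\omega=(a,w):I\to\hat{\mathbf C}$ and a solution of
$$q'=X(s,q):=a(s)F(q)+G(q)w(s)$$
with any initial point. Relaxed controls form a weakly compact subset of $L^2$. Weak convergence of the controls and convergence of the initial points give uniform convergence of the trajectories.

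The *mixed set* of the pair is $A:=\{s:\ 0<a(s)<1\}$. We call the pair *proper* if $w\ne0$ a.e. on $A$. This is automatic for $\mathbf C$-valued controls.

An *adjoint path* is a solution $P=(p_0,p)$ of $P'=-P\cdot DX$, and we write $\ell=(q,P)$. Define
$$h_0:=p_0+p\cdot f,\qquad h_i:=p\cdot g_i,\qquad h:=(h_1,\dots,h_m).$$
Put $h_*:=|h|$ if $\mathcal C=\mathbb R^m$, and $h_*:=h_1$ if $\mathcal C=\mathbb R_+$. For functions $\chi,\chi'$ of $\ell$ we set $\vec\chi:=(\chi_P,-\chi_q)$ and $\{\chi,\chi'\}:=d\chi'(\vec\chi)$. Thus $\{h_0,h_i\}=p\cdot[f,g_i]$, where $[f,g_i]=Dg_i\,f-Df\,g_i$. Let
$$\phi:=h_0-h_*,\qquad \psi:=\{h_*,h_0\},\qquad L:=-\{h_*,\psi\}.$$
The last two are defined where $h_*$ is smooth, and $L$ is the generalized Legendre–Clebsch coefficient. Wherever $h_*$ is smooth and $w\cdot h=(1-a)h_*$, one has
$$\ell'=a\vec h_0+(1-a)\vec h_*,\qquad \phi'=\psi,\qquad \psi'=a\{h_0,\psi\}-(1-a)L.\tag{2.1}$$

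If $m=1$, put $k:=p\cdot[f,g]$. Then $|\psi|=|k|$ and $L=p\cdot[g,[f,g]]$, and we use these formulas to define $|\psi|$ and $L$ everywhere. Along any adjoint path,
$$h_1'=ak,\qquad k'=a\{h_0,k\}+wL.\tag{2.2}$$

We will often use that a Lipschitz function has zero derivative a.e. on each of its level sets.

### 2.2. Multipliers of finite index

A *multiplier* of a relaxed pair is a nonzero adjoint path such that
$$ah_0+w\cdot h=\max\{h_0,h_*\}\qquad\text{a.e.}\tag{2.3}$$
As the system is autonomous, the right-hand side is a constant $H$. Moreover, $h_0=h_*=H$ a.e. on $A$.

Given a bounded measurable scalar function $\xi$ and a bounded measurable skew-symmetric $m\times m$ matrix function $R$, consider the linear maps
$$T_{\xi,R}(s)(\tilde a,\tilde w):=\Big(\big(1+\xi(s)(1-a(s))\big)\tilde a,\ \big(1-\xi(s)a(s)\big)e^{R(s)}\tilde w\Big).\tag{2.4}$$
Let $q^\tau$ be the trajectory from $q(s_-)$ with control $T_{\tau\xi,\tau R}\,\omega$, and set
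$$Q(\xi,R):=-P(s_+)\cdot\frac{d^2}{d\tau^2}\Big|_{\tau=0}q^\tau(s_+).$$

**Definition 2.1.** The multiplier has *finite index* if the subspaces on which $Q$ is negative definite have bounded dimension.

### 2.3. Barriers

A *barrier* is a smooth, positive, convex, decreasing function $B$ on $(0,\infty)$ with
$$B(0):=B(0^+)=+\infty,\qquad |aB'(a)|\le4,\qquad a^2B''(a)\le8.\tag{2.5}$$
The functional $\int_IB(a)$ is weakly lower semicontinuous, and its finiteness forces $a>0$ a.e.

For every measurable $\hat a:I\to(0,1]$ there is a barrier with $\int_IB(\hat a)\le1$. Indeed, choose $0<\delta_{i+1}\le\delta_i/2$ with $\int_I\delta_i/(\hat a+\delta_i)\le2^{-i}$, and put
$$B(a):=\sum_{i\ge1}\frac{\delta_i}{a+\delta_i}.$$
The bounds in (2.5) follow from $\sum_i\min\{a/\delta_i,\delta_i/a\}\le4$.

## 3. Main results

Our hypotheses are as follows:

(i) $f,g_1,\dots,g_m$ are $C^\infty$ vector fields on $\mathbb R^n$;

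(ii) either $\mathcal C=\mathbb R^m$ and $g_1,\dots,g_m$ are linearly independent at every point, or $m=1$ and $\mathcal C=\mathbb R_+$.

By (ii), a relaxed control is determined by its trajectory $q$. Hence uniform convergence of trajectories implies weak convergence of controls.

**Definition 3.1.** A relaxed pair, and in particular an extended process, is *degenerate* if there are an adjoint path with $p\neq0$ and a set $A_0\subseteq A$ of positive measure on which one of the following holds:

- **(D1)** $m=1$ and $p\cdot[f,g]=p\cdot[g,[f,g]]=0$;
- **(D2)** $m\ge2$, $h\ne0$, $w=(1-a)h/|h|$, and $\psi=L=0$;
- **(D3)** $m\ge2$ and $p\cdot g_i=p\cdot[f,g_i]=p\cdot[g_i,g_l]=0$ for all $i,l$.

**Remark 3.1.** By (2.2), condition (D1) implies that also $p\cdot[f,[f,g]]=0$ a.e. on $A_0$.

**Theorem 3.1 (Exact replacement).** *Assume* (i)–(ii). *Let $\bar z$ be a nondegenerate extended process, and let $z_j$ be extended processes with $\mathrm d_\infty(z_j,\bar z)\to0$. Then there are extended processes $\tilde z_j$ such that*
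$$\mathrm d(\tilde z_j,\bar z)\to0,\qquad \tilde q_j(\tilde S_j)=q_j(S_j),\qquad \tilde\beta_j(\tilde S_j)\le\beta_j(S_j),$$
*and $\tilde z_j$ is strict-sense whenever $z_j$ is. If $\mathcal C=\mathbb R_+$, one can take $\tilde S_j=S_j$.*

The replacement preserves feasibility and cost, so the next result follows at once.

**Theorem 3.2 (Equivalence of the local notions).** *Assume* (i)–(ii), *and let $\bar z$ be feasible and nondegenerate. Then there is a $\mathrm d$-local infimum gap at $\bar z$ if and only if there is a $\mathrm d_\infty$-local one. Moreover, $\bar z$ is a $\mathrm d$-local minimizer of $(P_e)$ if and only if it is a $\mathrm d_\infty$-local minimizer. The same holds for $(P)$ when $\bar z$ is strict-sense.*

**Theorem 3.3 (Genericity).** *Let $1\le m<n$. In the space of $C^\infty$ systems $(f,g_1,\dots,g_m)$ on $\mathbb R^n$ with pointwise independent $g_i$, endowed with the Whitney $C^\infty$ topology, there is an open and dense set of systems having no degenerate extended process from any initial point. For these systems and the cones in* (ii), *Theorem 3.2 applies at every feasible process, for all $\check x$, $\mathcal S$, $\Psi$ and $K$.*

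**Theorem 3.4 (The two gaps differ).** *Let $m=1$ and $\mathcal C=\mathbb R$ or $\mathbb R_+$. In each of the following classes there is a problem, with $g$ constant and nonzero, having a process with a $\mathrm d$-local gap and no $\mathrm d_\infty$-local gap:*

*(a) $n=2$, $f$ is of class $C^\infty$, and $\mathcal S$ is a point;*

*(b) $n=5$, $f$ is polynomial, and $\mathcal S$ is semialgebraic.*

*In both cases $K$ may be infinite, or finite and attained.*

**Corollary 3.1 (Bounded scalar controls).** *Let $n\ge2$. Among the $C^\infty$ pairs $(f_0,f_1)$ on $\mathbb R^n$ with $f_1$ nowhere zero, there is a Whitney open and dense set with the following property. Consider any problem of minimizing a function of $x(T)$, for fixed $T$ and $x(0)$, subject to*
$$\dot x=f_0(x)+uf_1(x),\qquad|u|\le1,$$
*and to any constraint on $x(T)$. Then every local minimizer for the $L^1$-distance of the controls is a local minimizer for the uniform distance of the trajectories.*

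## 4. Proof of Theorem 3.1

The trajectories we construct converge uniformly to $\bar q$. We may therefore cut off the vector fields outside a neighborhood of $\bar y([0,\bar S])$.

The proof rests on an alternative. If $\bar z$ has no multiplier of finite index, all nearby endpoints are reached by $L^1$-close controls. If it has one, we cover the mixed set by short intervals and minimize $\int a^2$ on each of them with prescribed endpoints. We show that the minimizers cannot oscillate.

### 4.1. Penalization and rate independence

Bounding the index by penalization is a known device; see Arutyunov [4]. Here the penalized minimizers converge only weakly and may be nearly bang-bang, so they need not admit the two-sided variations available to their limit. We recover these variations from the rate independence of (1.1), which is also central in [14].

**Lemma 4.1.** *Let $(\omega_j,q_j)$ minimize, with finite value, the functional*
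$$\int_I\big[\Lambda_j(s,\omega)+\lambda_jB_j(a)\big]\,ds+\gamma_j(q(s_+))$$
*over the relaxed pairs starting at $q_j(s_-)$. Assume that:*

- *$\Lambda_j$ is smooth and tends to $0$ uniformly on $I\times\hat{\mathbf C}$, together with its derivatives up to order two;*
- *$0<\lambda_j\to0$, and each $B_j$ is zero or a barrier;*
- *$\gamma_j$ is $C^2$ near $q_j(s_+)$, and $|\nabla\gamma_j(q_j(s_+))|=1$;*
- *$\omega_j\rightharpoonup\omega$, and $q_j\to q$ uniformly.*

*Then a subsequence of the adjoint paths with $P_j(s_+)=-\nabla\gamma_j(q_j(s_+))$ converges uniformly to a multiplier of finite index of $(\omega,q)$.*

*Proof.* A subsequence converges to an adjoint path $P$ with $|P(s_+)|=1$. Needle variations show that, for a.e. $s$, the value $\omega_j(s)$ maximizes
$$ah_0(\ell_j)+w\cdot h(\ell_j)-\Lambda_j(s,a,w)-\lambda_jB_j(a)\quad\text{over }\hat{\mathbf C}.\tag{4.1}$$
Compare it with a fixed $(a^*,w^*)$ such that $a^*>0$. By (2.5), $B_j(a^*)-B_j(a_j)\le4\log(1/a^*)$. Passing to the weak limit gives (2.3).

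Let $(\xi,R)$ range in a space $E$ of dimension $n+3$, and let $T_{\xi,R}$ be given by (2.4) with the *limit* control $a$. Put
$$\tilde\omega_j:=T_{\xi,R}\,\omega_j,\qquad \nu_j:=1+\xi(a_j-a),\qquad \varsigma_j(s):=s_-+\int_{s_-}^s\nu_j.$$
Since $\nu_j-\tilde a_j=(1-\xi a)(1-a_j)$, the function $\tilde\omega_j/\nu_j$ takes values in $\hat{\mathbf C}$ for small $(\xi,R)$.

If $\int_I\xi(a_j-a)=0$, then $\varsigma_j$ is a bi-Lipschitz map of $I$ onto itself, and $(\tilde\omega_j/\nu_j)\circ\varsigma_j^{-1}$ is a competitor. By rate independence, its endpoint is the endpoint $\mathcal E_j(\xi,R)$ produced by $\tilde\omega_j$. Its running cost is
$$\int_I\big[\Lambda_j(\varsigma_j,\tilde\omega_j/\nu_j)+\lambda_jB_j(\tilde a_j/\nu_j)\big]\nu_j\,ds.$$
The Hessian of this integral at $(\xi,R)=0$ tends to zero. For the barrier term, use (2.5), the fact that $\nu_j$ is affine in $\xi$, and the fact that $\tilde a_j/\nu_j$ equals $a_j$ times a factor close to $1$ with bounded derivatives.

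Impose also $D\mathcal E_j(0)(\xi,R)=0$. We have imposed $n+2$ linear conditions in all, so some unit vector $e_j\in E$ satisfies them. Minimality gives
$$-P_j(s_+)\cdot D^2\mathcal E_j(0)(e_j,e_j)\ge-o(1).$$
The trajectory and its first two derivatives with respect to $(\xi,R)$ at $0$ solve a system that is linear in $\omega_j$ and otherwise independent of $j$. Hence $-P_j(s_+)\cdot D^2\mathcal E_j(0)\to Q|_E$, and $Q$ is not negative definite on $E$. ∎

### 4.2. Three lemmas on the mixed set

The first lemma adapts the classical derivation of the Goh and Legendre–Clebsch conditions from finiteness of the index [2, Ch. 20]; see also [1]. We give the proof because the control and its mixed set are only measurable.

**Lemma 4.2.** *Let $(\omega,q)$ be a proper, nondegenerate relaxed pair with $|A|>0$, and let $P$ be a multiplier of finite index. Then $m=1$ or $H>0$. Moreover, for a.e. $s_0\in A$, with $c:=a(s_0)$,*
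$$L(\ell(s_0))>0,\qquad |\psi(\ell(s))|=o(|s-s_0|),\qquad c\{h_0,\psi\}\le(1-c)L\ \text{ at }\ell(s_0).\tag{4.2}$$
*The last relation is an equality if $h_*$ is smooth at $\ell(s_0)$. Otherwise $m=1$, and it holds for both $\psi=k$ and $\psi=-k$.*

*Proof.* We have $p\ne0$, since otherwise $p_0=h_0=h_*=0$ on $A$. Let $s_0\in A$ be a Lebesgue point of $\omega$; further null sets will be discarded below. We use variations supported in $J=[s_0,s_0+\varepsilon]$.

*Step 1: a formula for $Q$.* The derivatives of the control with respect to $\tau$ are
$$\delta a=\xi a(1-a),\qquad \delta w=-\xi aw+Rw,\qquad \delta^2a=0,\qquad\delta^2w=-2\xi aRw+R^2w.$$
If $v$ is the first variation of $q$, then
$$Q=-\int_I\big[P\cdot D^2X(v,v)+2P\cdot D(\delta a\,F+G\,\delta w)v+h\cdot\delta^2w\big]\,ds.\tag{4.3}$$
Define time-dependent Hamiltonians $\mathcal H$ and $\chi$ as follows.

- If $m=1$ or $H=0$, set $\mathcal H:=ah_0+w\cdot h$ and $\chi:=\delta a\,h_0+\delta w\cdot h$. Here $h\cdot\delta^2w=0$ along $\ell$.
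- If $m\ge2$ and $H>0$, then $h\ne0$ on $J$ for small $\varepsilon$. Set $\mathcal H:=ah_0+(1-a)h_*$ and $\chi:=\delta a\,\phi$.

Let $\zeta=(v,\varpi)$ solve
$$\zeta'=D\vec{\mathcal H}\,\zeta+\vec\chi,\qquad\zeta(s_0)=0.\tag{4.4}$$
In the second case we let $R$ depend linearly on $\xi$. With $\theta:=h/|h|$ and $\vartheta:=d\theta(\zeta)$, we take $R:=\vartheta\theta^\top-\theta\vartheta^\top$ on $J$. In both cases, the first component of $\zeta$ is then the first variation of $q$.

On $J$, the integrand of $Q$, including the sign in (4.3), equals
$$\mathcal H_{PP}(\varpi,\varpi)-\mathcal H_{qq}(v,v)-2\chi_qv=(\varpi\cdot v)'-d\chi(\zeta).$$
In the first case this is immediate. In the second, use $h\cdot\delta^2w=-(1-a)|h||\vartheta|^2$ and
$$|h||\vartheta|^2-2\vartheta\cdot h_qv=\frac{|\Pi h_P\varpi|^2-|\Pi h_qv|^2}{|h|},$$
where $\Pi$ is the orthogonal projection onto $\theta^\perp$.

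Under the $n+1$ linear conditions $v(s_0+\varepsilon)=0$, the form $Q$ therefore coincides with
$$Q_\varepsilon:=-\int_Jd\chi(\zeta)\,ds.$$
Hence the index of $Q_\varepsilon$ is bounded uniformly in $\varepsilon$. Below, $\sigma:=(s-s_0)/\varepsilon$, the profiles $\eta,\eta_1,\eta_2$ belong to $C_c^\infty(0,1)$, and leading coefficients are evaluated at $\ell(s_0)$.

*Step 2: the case $m\ge2$, $H=0$ is impossible.* Fix two constant pairs $e_i=(\xi_i,R_i)$, and let $\chi_i$ be the corresponding Hamiltonians $\chi$ frozen at $s_0$. For the variation $\eta_1'(\sigma)e_1+\eta_2'(\sigma)e_2$, equation (4.4) gives $\zeta=\varepsilon(\eta_1\vec\chi_1+\eta_2\vec\chi_2)+o(\varepsilon)$. Thus
$$\varepsilon^{-2}Q_\varepsilon\to-2\{\chi_1,\chi_2\}\int_0^1\eta_1\eta_2'.$$
Taking $\eta_1=\pm\eta_2'$, we see that the limit has infinite index unless $\{\chi_1,\chi_2\}=0$.

All of $h_0,\dots,h_m$ vanish a.e. on $A$, so also $\{\mathcal H,h_i\}=0$ a.e. on $A$ for $0\le i\le m$. Since $w(s_0)\ne0$, the vectors $(\delta a,\delta w)(s_0)$ and $\omega(s_0)$ span $\mathbb R^{1+m}$. Hence $\{h_i,h_l\}=0$ for $0\le i,l\le m$, a.e. on $A$. This is (D3), a contradiction.

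*Step 3: the sign of $L$.* Suppose $m\ge2$ and $H>0$. Then $\phi=\psi=\psi'=0$ a.e. on $A$, and (2.1) gives $\{\phi,\psi\}=L/c$ at $\ell(s_0)$. Put $\phi^0:=\phi$ and $\theta_0:=1$.

Suppose $m=1$. Then $|h_1|$ is constant a.e. on $A$, so (2.2) gives
$$k=k'=a\{h_0,k\}+wL=0\quad\text{a.e. on }A.\tag{4.5}$$
Put $\theta_0:=w(s_0)/(1-c)\ne0$ and $\phi^0:=h_0-\theta_0h_1$.

Let $\mathcal H^0$ be $\mathcal H$ frozen at $s_0$. Then $\{\mathcal H^0,\phi^0\}$ equals $\psi$ in the first case and $-\theta_0k$ in the second. In both cases,
$$\{\phi^0,\{\mathcal H^0,\phi^0\}\}=\theta_0^2L/c\quad\text{at }\ell(s_0).$$

Take $\xi=\eta'(\sigma)/(c(1-c))$, so that $\zeta=\varepsilon\eta\,\vec\phi^{\,0}+o(\varepsilon)$. For a smooth function $b$ of $\ell$, (4.4) implies
$$(db(\zeta))'=d\{\mathcal H,b\}(\zeta)+\{\chi,b\}.$$
Apply this to $b=\phi$ if $m\ge2$, and to $b=h_0,h_1$ if $m=1$. The last term is zero in the former case, and is $O(|k|)=o(\varepsilon)$ in the latter. Therefore
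$$db(\zeta)=\varepsilon^2\{\phi^0,\{\mathcal H^0,b\}\}\int_0^\sigma\eta+o(\varepsilon^2).$$
An integration by parts yields
$$\varepsilon^{-3}Q_\varepsilon\to\frac{\theta_0^2L}{c}\int_0^1\eta^2.$$
The index bound forces $L\ge0$ a.e. on $A$, and nondegeneracy then gives $L>0$ a.e. on $A$. The other assertions follow from (2.1) and $\psi=\psi'=0$, or from (4.5) and $|w|\le1-a$. ∎

The next lemma is the compactness statement on which the proof depends. Its last step is a one-dimensional form of Kato's inequality.

**Lemma 4.3.** *Let $(\omega_j,q_j)$ minimize, with finite value,*
$$\int_I\big[a^2+B_j(a)\big]\,ds+\mu_j|q(s_+)-x_j|^2\tag{4.6}$$
*over the relaxed pairs starting at $q_j(s_-)$. Here $\mu_j>0$, $x_j\in\mathbb R^{1+n}$, and $B_j$ is zero or a barrier. Suppose that $\omega_j\rightharpoonup\omega$ and $q_j\to q$ uniformly, where $(\omega,q)$ is proper and nondegenerate. Then $a_j\to a$ in $L^1(I)$.*

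*Proof.* It suffices to prove the claim along a subsequence of any given subsequence. We may assume that $|a_j-a|\rightharpoonup e$, and we must show that $e=0$. This is clear on $\{a=0\}\cup\{a=1\}$, where $a_j-a$ has a fixed sign. So assume $|A|>0$.

Let $N_j:=2\mu_j|q_j(s_+)-x_j|$. By the maximum principle, $a_j(s)$ maximizes $a\phi-a^2-B_j(a)$ over $[0,1]$, where $\phi$ is evaluated along an adjoint path of terminal norm $N_j$. The maximizer is a $\frac12$-Lipschitz function of $\phi$. If $N_j$ is bounded, the $a_j$ are thus equi-Lipschitz, and we are done.

Suppose $N_j\to\infty$, and multiply (4.6) by $\lambda_j:=1/N_j$. Lemma 4.1 gives $\ell_j\to\ell$ uniformly, and Lemma 4.2 applies to $\ell$. Set $\phi_j:=\phi(\ell_j)$ and
$$E_j(r):=\max_{0\le a\le1}\big[ar-\lambda_j(a^2+B_j(a))\big].$$
The function $E_j$ is convex, nondecreasing and $C^1$. By (4.1), we have $a_j=E_j'(\phi_j)$ and $w_j\cdot h(\ell_j)=(1-a_j)h_*(\ell_j)$. Since the problem is autonomous,
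$$h_*(\ell_j)+E_j(\phi_j)\quad\text{is constant on }I.\tag{4.7}$$

Fix a Lebesgue point $s_0\in A$ of $a$ and $e$ at which (4.2) holds. Put $c:=a(s_0)$, $L_0:=L(\ell(s_0))$, $J:=[s_0,s_0+\varepsilon]$, and
$$O_j:=\{s\in J:\ a_j<c\}=\{s\in J:\ \phi_j<c_j\},\qquad c_j:=\lambda_j(2c+B_j'(c)).$$
We claim that
$$\limsup_{j}\int_J(c-a_j)^+=o(\varepsilon).\tag{4.8}$$
Along the indices with $O_j=J$, this follows from weak convergence. So let $O_j\ne J$.

First, $h_*$ is smooth at $\ell_j(s)$ for every $s\in O_j$. Only the case $\mathcal C=\mathbb R^m$ needs an argument. Since $E_j'(c_j)=c>0$, the value $E_j(\phi_j)$ is strictly smaller at points of $O_j$ than at points of $J\setminus O_j$. By (4.7), $|h(\ell_j)|>0$ on $O_j$.

Thus (2.1) holds on $O_j$. Together with (4.2), it gives
$$\phi_j''=a_j\{h_0,\psi\}(\ell_j)-(1-a_j)L(\ell_j)\le\frac{L_0}{c}(a_j-c)+\rho_{j,\varepsilon}\quad\text{a.e. on }O_j,$$
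where $\rho_{j,\varepsilon}\ge0$ and $\lim_{\varepsilon\to0}\limsup_j\rho_{j,\varepsilon}=0$.

On each component of $O_j$, the function $\phi_j'$ is Lipschitz. At an endpoint of the component that lies in the interior of $J$, we have $\phi_j=c_j$. There the one-sided limit of $\phi_j'$ is $\le0$ at a left endpoint and $\ge0$ at a right endpoint. Summing over the components, we get $\int_{O_j}\phi_j''\ge-2\sup_J|\psi(\ell_j)|$. Hence
$$\frac{L_0}{c}\int_J(c-a_j)^+\le2\sup_J|\psi(\ell_j)|+\varepsilon\rho_{j,\varepsilon},$$
and (4.8) follows from (4.2).

Finally, $|a_j-c|=2(c-a_j)^++(a_j-c)$. So (4.8) gives $\int_Je=o(\varepsilon)$, that is, $e(s_0)=0$. ∎

It remains to identify the weak limits to which Lemma 4.3 will be applied. The argument is related to the optimality of short singular arcs [18, 1]. Case (b) of the proof must also allow for instantaneous back-and-forth impulses, which may occur at a dense set of times.

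**Lemma 4.4.** *Let $(\bar\omega,\bar q)$ be a nondegenerate pair with $\mathbf C$-valued control, admitting a multiplier of finite index. For a.e. $s_0$ in its mixed set and every $\varepsilon>0$, all sufficiently short intervals $I=[s_0,s_1]$ have the following property. Every relaxed pair on $I$ joining $\bar q(s_0)$ to $\bar q(s_1)$ is proper, is nondegenerate, and satisfies*
$$\int_I|a-\bar a|\le\varepsilon|I|.$$

*Proof.* Let $s_0$ be a density point of the mixed set and a Lebesgue point of $\bar\omega$ at which (4.2) holds. Put $c:=\bar a(s_0)$. By Lemma 4.2, there are two cases.

*Case* (a): $\mathcal C=\mathbb R_+$ or $H>0$. Then $h_*$ is smooth near $\ell(s_0)$, and $L$ and $\{h_0,\psi\}$ are positive there. By (2.1) and (2.3), near $s_0$ we have $\phi''>0$ where $\phi>0$, and $\phi''<0$ where $\phi<0$. So $\phi$ vanishes between any two nearby zeros. Zeros accumulate at $s_0$ from both sides, hence $\phi\equiv0$ near $s_0$. It follows that $\bar a=L/\{\phi,\psi\}$ and that $\ell$ is smooth there.

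For $\kappa>0$, let $U(s,q)$ be the smooth solution near $(s_0,\bar q(s_0))$ of the Cauchy problem, with parameter $s$,
$$\phi(q,U_q)=0,\qquad U(s,\bar y^0(s),y)=p(s)\cdot(y-\bar y(s))-\kappa(s-s_0)|y-\bar y(s)|^2.$$
The problem is noncharacteristic because $\partial\phi/\partial p_0=1$. Along $\bar q$ we have $U=0$ and $U_q=P$. Put
$$W:=U_s+h_0(q,U_q)=U_s+\big(\bar ah_0+(1-\bar a)h_*\big)(q,U_q).$$
Along any relaxed trajectory, $\frac d{ds}U(s,q(s))\le W(s,q(s))$, with equality along $\bar q$. Thus $W=0$ along $\bar q$. The adjoint equation gives $W_q=0$ there as well.

The function $U(s_0,\cdot)$ does not depend on $\kappa$, and $U_s(s_0,\cdot)$ is constant on characteristics. Therefore $W(s_0,\cdot)=W_0-\kappa W_1$, where $W_0$ is independent of $\kappa$, and $W_1$ is constant on characteristics and equals $|y-\bar y(s_0)|^2$ on the initial hyperplane.

At $\bar q(s_0)$, the Hessian of $W_1$ is positive semidefinite, and its kernel is the characteristic direction. The second derivative of $W$ along the characteristic is
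$$\{\phi,\{\phi,h_0\}\}=-\{\phi,\psi\}=-L/c<0.$$
So $W_{qq}(s_0,\bar q(s_0))$ is negative definite for large $\kappa$. Hence, for some $\gamma>0$,
$$W(s,q)\le-\gamma|q-\bar q(s)|^2\quad\text{near }(s_0,\bar q(s_0)).$$
If $I$ is short, every relaxed trajectory from $\bar q(s_0)$ stays in this neighborhood. If it ends at $\bar q(s_1)$, integration gives $q=\bar q$, and so $\omega=\bar\omega$. This proves the lemma in Case (a).

*Case* (b): $\mathcal C=\mathbb R$ and $H=0$, so that $h_1\equiv0$. Choose local coordinates $y=(x,r)\in\mathbb R^{n-1}\times\mathbb R$ with $g=\partial_r$, and write $f=(f^1,f^2)$ and $p=(\rho,0)$. Then $k=-\rho\cdot\partial_rf^1$, and $\partial_rk=L>0$ at $\ell(s_0)$. Locally, the equation $k=0$ thus defines a smooth function $r=\mathsf r(x,\rho)$.

By (2.2), $\bar ak=0$ a.e. Hence $(\bar x,\rho)=(\hat x,\hat\rho)\circ\bar y^0$, where $(\hat x,\hat\rho)$ is a smooth solution of
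$$\dot x=f^1(x,\mathsf r(x,\rho)),\qquad \dot\rho=-\rho\cdot(\partial_xf^1)(x,\mathsf r(x,\rho)).$$
Set $\hat y:=(\hat x,\mathsf r(\hat x,\hat\rho))$, $t_0:=\bar y^0(s_0)$, and
$$U(t,y):=\hat\rho(t)\cdot(x-\hat x(t))-\kappa(t-t_0)|x-\hat x(t)|^2,\qquad W:=U_t+U_x\cdot f^1.$$
Both $W$ and $W_y$ vanish at $(t,\hat y(t))$. At $t=t_0$, the parameter $\kappa$ enters $W$ only through the term $-\kappa|x-\hat x|^2$, while $W_{rr}(t_0,\hat y(t_0))=-L<0$. For large $\kappa$ and some $\gamma>0$, we get
$$W(t,y)\le-\gamma|y-\hat y(t)|^2\quad\text{near }\bar q(s_0).\tag{4.9}$$

Now $U$ vanishes along $\bar q$, and $\frac d{ds}U(q)=aW(q)$ along every relaxed trajectory. Any relaxed pair joining the endpoints of $\bar q|_I$, including $(\bar\omega,\bar q)$ itself, therefore satisfies
$$y=\hat y(y^0),\qquad w=a\,\hat u(y^0)\qquad\text{a.e. on }\{a>0\}.\tag{4.10}$$
Here $\hat u$ is the smooth control generating $\hat y$, and the second identity follows by differentiating the first.

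Applying (4.10) to $\bar\omega$, we obtain $|\hat u(t_0)|=(1-c)/c\ne0$. For short $I$, every such pair is thus proper, and it satisfies $a\le1/(1+|\hat u(y^0)|)=c+o(1)$. Also $\int_Ia=\int_I\bar a=c|I|+o(|I|)$. Together these give $\int_I|a-\bar a|=o(|I|)$, uniformly over the pairs.

By (4.10), the adjoint paths of all these pairs have the form $p=\tilde p\circ y^0$, where $\tilde p$ solves the single equation $\dot{\tilde p}=-\tilde p\cdot Df(\hat y)$. If one pair satisfied (D1) on a set $A_0$, then $(\hat y,\tilde p)$ would satisfy the equalities in (D1) on a set of times of measure $\int_{A_0}a>0$. The preimage of this set under $\bar y^0$ meets $\{\bar a>0\}$ in positive measure, and $\bar a<1$ a.e. there by (4.10). So $(\bar\omega,\bar q)$ would be degenerate, contrary to the hypothesis. ∎

**Remark 4.1.** The construction leading to (4.9) needs only a point and a covector with $p\cdot g=p\cdot[f,g]=0<p\cdot[g,[f,g]]$. By (4.10), a short piece of $\hat y$ followed by a short jump has a gap in both senses, if its endpoint is taken as the target. Its mixed set has positive measure when $p\cdot[f,[f,g]]\ne0$. For $m=1$ and $n\ge3$, such data exist for a nonempty open set of systems. Thus the generic equivalence is not due to a lack of gaps.

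### 4.3. Conclusion of the proof of Theorem 3.1

Call a relaxed pair $(\omega_j^*,q_j^*)$ on $[0,S_j]$ a *substitute* for $z_j$ if it has the same initial and final points as $q_j$, and if $a_j^*>0$ a.e. whenever $z_j$ is strict-sense. We first show that, for each small $\varepsilon>0$, there are substitutes with
$$\limsup_j\big(\|a_j^*-\bar a\|_{L^1}+\|q_j^*-\bar q\|_\infty\big)\le C\varepsilon,\tag{4.11}$$
where $C$ does not depend on $\varepsilon$. Put $S:=\bar S-\varepsilon$. For large $j$ we have $S_j>S$, and we leave $\omega_j$ unchanged on $[S,S_j]$.

*Case 1: the restriction of $(\bar\omega,\bar q)$ to $[0,S]$ has no multiplier of finite index.* Let $\hat\omega_j:=(1-1/j)\bar\omega+(1/j,0)$, with trajectory $\hat q_j$, and set
$$\lambda_j:=|\hat q_j(S)-q_j(S)|+1/j\to0.$$
Choose barriers with $\int_0^SB_j(\hat a_j)\le1$. Choose also smooth functions $\omega_j^\circ\to\bar\omega$ in $L^2$, converging so slowly that $\Lambda_j:=\sqrt{\lambda_j}\,|\omega-\omega^\circ_j(s)|^2$ tends to zero in $C^2$. Let $(\omega_j^*,q_j^*)$ minimize
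$$\int_0^S\big[\Lambda_j+\lambda_jB_j(a)\big]\,ds+|q(S)-q_j(S)|$$
over the relaxed pairs starting at $(0,\check x)$.

Comparison with $\hat\omega_j$ shows that $a_j^*>0$ a.e. and that $\omega_j^*\to\bar\omega$ in $L^2(0,S)$. If $q_j^*(S)\ne q_j(S)$ for infinitely many $j$, Lemma 4.1 would produce a multiplier of finite index. Hence the endpoints agree for large $j$, and (4.11) holds.

*Case 2: such a multiplier exists.* By Vitali's covering theorem, finitely many disjoint intervals $I\subseteq[0,S]$ from Lemma 4.4, each of length at most $\varepsilon$, cover the mixed set in $[0,S]$ up to measure $\varepsilon$. We leave $\omega_j$ unchanged outside them.

Fix one such interval $I=[s_-,s_+]$. If $z_j$ is strict-sense, take a barrier with $\int_IB_j(a_j)\le1$. Otherwise take $B_j=0$. Let $\omega_j^\mu$ minimize (4.6) with weight $\mu$, initial point $q_j(s_-)$ and $x_j=q_j(s_+)$. Comparison with $\omega_j$ bounds the minimum by $|I|+1$.

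For fixed $j$, let $\omega_j^*$ be a weak limit of $\omega_j^\mu$ along a sequence $\mu\to\infty$. It steers $q_j(s_-)$ exactly to $q_j(s_+)$, and $\int_IB_j(a_j^*)<\infty$. Inserting these controls on the intervals $I$ therefore yields a substitute. By weak lower semicontinuity, there is $\mu_j\ge j$ with
$$\|a_j^*-\bar a\|_{L^1(I)}\le\|a_j^{\mu_j}-\bar a\|_{L^1(I)}+1/j.$$

Every weak limit point $\omega$ of $(\omega_j^{\mu_j})_j$ steers $\bar q(s_-)$ to $\bar q(s_+)$. By Lemma 4.4, the corresponding pair is proper and nondegenerate, and $\int_I|a-\bar a|\le\varepsilon|I|$. By Lemma 4.3, $a_j^{\mu_j}\to a$ strongly along the same subsequence. Thus
$$\limsup_j\|a_j^*-\bar a\|_{L^1(I)}\le\varepsilon|I|.$$
Outside the mixed set, the weak convergence $a_j\rightharpoonup\bar a$ is strong. Since the intervals have length at most $\varepsilon$, we also have $\|q_j^*-q_j\|_\infty\le C\varepsilon$. This proves (4.11).

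*Return to extended processes.* A diagonal argument gives substitutes with $a_j^*\to\bar a$ in $L^1$ and $q_j^*\to\bar q$ uniformly. By (ii), $w_j^*\rightharpoonup\bar w$. Since $|w_j^*|\le1-a_j^*$ and $|\bar w|=1-\bar a$, we have $\limsup_j\|w_j^*\|_{L^2}\le\|\bar w\|_{L^2}$. Hence $\omega_j^*\to\bar\omega$ in $L^2$. If $\mathcal C=\mathbb R_+$, the substitutes are already extended processes, and the proof is complete.

Otherwise set
$$\nu_j:=a_j^*+|w_j^*|,\qquad\varsigma_j(s):=\int_0^s\nu_j,\qquad\tilde S_j:=\varsigma_j(S_j).$$
Arc-length parameterization gives a $\mathbf C$-valued control $\tilde\omega_j$ on $[0,\tilde S_j]$ with $\omega_j^*=\nu_j\,\tilde\omega_j\circ\varsigma_j$. The resulting process $\tilde z_j$ has endpoint $q_j(S_j)$, and it is strict-sense if $z_j$ is. Moreover,
$$\tilde\beta_j(\tilde S_j)=\int_0^{S_j}|w_j^*|\le S_j-y_j^0(S_j)=\beta_j(S_j).$$
Since $\int_0^{S_j}|\nu_j-1|\to0$, we have $\tilde S_j\to\bar S$, and the primitives of $\tilde\omega_j$ converge uniformly to that of $\bar\omega$. Finally,
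$$\int|\tilde\omega_j|^2=\int_{\{\nu_j>0\}}\frac{|\omega_j^*|^2}{\nu_j}\to\int|\bar\omega|^2$$
by bounded convergence in measure. So $\tilde\omega_j\to\bar\omega$ in $L^2$, and $\mathrm d(\tilde z_j,\bar z)\to0$. ∎

## 5. Proofs of Theorem 3.3 and Corollary 3.1

Generic minimality of the order of singular trajectories is due to Bonnard and Kupka [6] and to Chitour, Jean and Trélat [7]. We need a version that allows impulses and covers (D2), where $p$ does not annihilate the $g_i$. We count equations against derivatives of the control, as Gauthier and Kupka do in observability theory [10].

### 5.1. Formal derivatives

Our controls are only measurable. The following lemma provides a substitute for their derivatives.

**Lemma 5.1.** *Let $\varphi_1,\varphi_2,\dots$ be Lipschitz functions on a compact interval. For a.e. $s_0$ there is a derivation $\partial$ of the field $\mathbb R$ over $\mathbb Q$ such that $\partial(\varphi_i(s_0))=\varphi_i'(s_0)$ for all $i$.*

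*Proof.* The ring $\mathbb Q[\varphi_1,\varphi_2,\dots]$ is countable. So for a.e. $s_0$ all its elements are differentiable at $s_0$, and those that vanish at $s_0$ have zero derivative there. Then $\varphi(s_0)\mapsto\varphi'(s_0)$ is a well-defined derivation from a subring of $\mathbb R$ into $\mathbb R$. It extends to the field of fractions and, since the characteristic is zero, to $\mathbb R$ [11, Ch. VIII, §5]. ∎

### 5.2. Proof of Theorem 3.3

Let $N:=3n+4$. We construct a semialgebraic set $\Sigma$, of codimension greater than $n$ in the space of $N$-jets of $(f,g)$ at a point, such that every degenerate process passes through a point whose jet lies in $\Sigma$. The closure of $\Sigma$ has the same dimension. The systems whose jets avoid this closure form an open set, which is dense by Thom's transversality theorem. This will prove the theorem.

Take a degenerate extended process. Apply Lemma 5.1 to the components of $p$ and of all derivatives of $f$ and $g$ along $y$, at a point $s_0\in A_0$, and divide $\partial$ by $a(s_0)$. From now on, everything is evaluated at $s_0$. Set
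$$u:=w/a\ne0,\qquad Z:=gu\ne0,\qquad V:=f+Z,\qquad M:=Df+\sum_iu_iDg_i.$$
Then
$$\partial(D^lf)=D^{l+1}f\cdot V,\qquad\partial(D^lg_i)=D^{l+1}g_i\cdot V,\qquad\partial p=-pM.$$
We may apply $\partial$ repeatedly to the equalities of Definition 3.1. This produces universal semialgebraic equations in the jet, in $p$, and in the real numbers $\partial^lu_i$. We let $\Sigma$ be the union of the sets of jets obtained in the following four cases.

*Case 1: (D1) or (D2) holds, and $f,Z$ are independent.* Write $u=r\theta$, where $\theta=h/|h|$ if $m\ge2$. If $m=1$, take $\theta=1$ and read $\psi$ as $k$. For $2\le l\le N$, consider the equations
$$\partial^{l-1}\psi=0,\qquad\partial^{l-2}L=0.$$
They involve only $p$, the numbers $r,\partial r,\dots,\partial^Nr$, and the $l$-jet. They are affine in $D^lf$, with linear parts proportional to
$$p\cdot D^lf(V,\dots,V,Z)\qquad\text{and}\qquad p\cdot D^lf(V,\dots,V,Z,Z).$$
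These two forms are independent, because $V$ and $Z$ are. The equations thus have codimension $2(N-1)$. Eliminating the $n+N+1$ auxiliary variables leaves codimension at least $N-n-3>n$.

*Case 2: (D3) holds, and $V\ne0$.* For $1\le l\le N$, the equation $\partial^{l-1}(p\cdot[g_1,g_2])=0$ is a nontrivial affine condition on $D^lg_2$, and it does not involve $D^lf$. The equations $\partial^{l-1}(p\cdot[f,g_i])=0$ are $m$ independent affine conditions on $D^lf$, with linear parts $-p\cdot D^lf(V,\dots,V,g_i)$. None of these equations involves derivatives of order above $l$. Eliminating $p,u,\dots,\partial^Nu$ leaves codimension at least
$$(m+1)N-n-m(N+1)=N-n-m>n.$$

*Case 3: $f,Z$ are dependent, and $V\ne0$.* If $f=0$, then $Df\,V=\partial f=0$. The conditions $f=0$ and $\det Df=0$ have codimension $n+1$.

If $f\ne0$, then $V$ is a nonzero multiple of $f$. Applying $\partial$ to $f\wedge g_1\wedge\dots\wedge g_m=0$, we find that all iterated derivatives of this expression along $f$ vanish. The $l$-th one is affine in $D^lf$, with linear part $D^lf(f,\dots,f)\wedge g_1\wedge\dots\wedge g_m$. This is nontrivial because $m<n$. The codimension is at least $N$.

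*Case 4: $V=0$.* Now $\partial$ annihilates the jets. From $f+gu=0$ we get $\partial u=0$, hence $\partial Z=0$ and $\partial M=0$. Each of (D1)–(D3) gives
$$0=\sum_iu_i\,p\cdot[g_i,f]=pMZ.$$
Applying $\partial$, we obtain
$$pM^lZ=0\qquad\text{for all }l\ge1.\tag{5.1}$$

For fixed nonzero $p$ and $Z$, the matrices satisfying (5.1) have codimension at least $n$ if $p\cdot Z\ne0$, and at least $n-1$ otherwise. To see this, let $d$ be the dimension of $E:=\operatorname{span}\{M^lZ:l\ge0\}$. The vectors $MZ,\dots,M^{d-1}Z$ lie in $\ker p$, and $M^dZ$ lies in $E\cap\ker p$. Prescribing these $d$ vectors imposes $nd$ conditions on $M$. So the codimension is at least
$$nd-(d-1)(n-1)-\dim(E\cap\ker p),$$
which equals $n$ or $n-1$, respectively.

We now count conditions on the jet and $p$ together.

- The inclusion $f\in\operatorname{range}g$ has codimension $n-m$, and it determines $u$.
- Either $h=0$, which gives $m$ conditions on $p$, or $h$ is nonzero and parallel to $u$, which gives $m-1$ conditions and $p\cdot Z\ne0$. Together with (5.1), read as a condition on $Df$, this contributes at least $n+m-1$.
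- One more condition comes from $L=0$, which restricts $D^2f$, or from $p\cdot[g_1,g_2]=0$, which restricts $Dg$.

The total is at least $2n$. All conditions are invariant under positive scaling of $p$, so eliminating $p$ leaves codimension at least $2n-(n-1)=n+1$. ∎

### 5.3. Proof of Corollary 3.1

Put $f:=f_0+f_1$, $g:=f_0-f_1$, $\mathcal C:=\mathbb R_+$ and $a:=(1+u)/2$. The trajectories $x$ are then the components $y$ of the extended processes with $S=T$. Since $f_1$ never vanishes, uniform convergence of $x$ implies weak convergence of $u$, and hence $\mathrm d_\infty$-convergence.

By Remark 3.1, degeneracy is symmetric in $f$ and $g$, and at each point one of these fields is nonzero. Section 5.2 uses $g\ne0$ only at $y(s_0)$. Therefore no process is degenerate if the jets of both $(f,g)$ and $(g,f)$ avoid the closure of $\Sigma$. This is an open and dense condition. The conclusion follows from Theorem 3.1, with $\tilde S_j=S_j=T$. ∎

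## 6. Proof of Theorem 3.4

### 6.1. A planar system with a point target

For $j\ge1$, choose a nondecreasing Lipschitz function $\gamma_j$ on $[0,1]$ that is constant on intervals of total length $1/2$ and satisfies
$$t+t^{j+1}<\gamma_j(t)<t+t^j\qquad(0<t<1).$$
To construct it, take the average of the two bounds and a sufficiently fine, locally finite partition of $(0,1)$. Keep the values at the nodes, and make the function constant on the first half of each cell and affine on the second half.

Let $\Gamma$ be the polygonal line through $(0,0)$, $(1,1)$ and $(1,2)$. The union $E$ of $\Gamma$ and the graphs of all the $\gamma_j$ is compact. Let $\Phi\ge0$ be a $C^\infty$ function, constant outside a compact set, whose zero set is $E$. Consider
$$\dot x_1=1-\Phi(x),\qquad\dot x_2=u,\qquad x(0)=0,$$
with target $(T,x(T))=(1,(1,2))$ and any $K\in[2,+\infty]$. The process $\bar z$ that uses $u=1$ on $[0,1]$ and then makes a unit jump runs along $\Gamma$ and is feasible.

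For a feasible strict-sense process, $x_1(1)=1$ forces $\Phi(x(t))\equiv0$. So $x_1(t)=t$, and the graph of $x_2$ lies in $E$. Over $(0,1)$, the graph of each $\gamma_j$ is relatively open and closed in $E$. Since $x_2$ is continuous and $x_2(1)=2$, it follows that $x_2=\gamma_j$ for some $j$. Conversely, each $\gamma_j$ defines a feasible strict-sense process $z_j$.

These monotone graphs, parameterized by $s=x_1+x_2\in[0,3]$, converge uniformly to $\Gamma$. Hence $\mathrm d_\infty(z_j,\bar z)\to0$, and there is no $\mathrm d_\infty$-local gap. On the other hand, $w_j=0$ on a set of measure $1/2$, whereas $\bar w\ge1/2$. Thus $\mathrm d(z_j,\bar z)\ge1/4$ for all $j$, and there is a $\mathrm d$-local gap.

### 6.2. A polynomial system

Interpolation inequalities are known to make controllability depend on the norm in which controls are small [5], and we use the same mechanism. By the Gagliardo–Nirenberg inequality [17], transferred to a half-line by higher-order reflection, there is $C_0>0$, independent of $T$, such that
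$$\Big(\int_{-\infty}^T\varphi'^2\Big)^3\le C_0\Big(\int_{-\infty}^T|\varphi'''|\Big)^2\int_{-\infty}^T\varphi^4\qquad\text{for all }\varphi\in W^{3,1}(-\infty,T).\tag{6.1}$$
Fix a smooth $1$-periodic function $\eta\not\equiv0$ that vanishes near $0$ and satisfies $|\eta'''|\le1$. Then fix a positive integer $T$ with
$$T^2\Big(\int_0^1\eta'^2\Big)^3>5C_0\int_0^1\eta^4.\tag{6.2}$$
Consider the system
$$\dot x_1=u-1,\quad\dot x_2=x_1,\quad\dot x_3=x_2,\quad\dot x_4=x_2^2,\quad\dot x_5=x_3^4,\qquad x(0)=0,$$
with any $K\in[T+1,+\infty]$ and the target
$$\mathcal S:=\{(t,x):\ t=T,\ x_1=1,\ x_4^3\ge5C_0x_5\}.$$
Let $\bar z$ use $u=1$ on $[0,T]$ and then make a unit jump. It ends at $x=(1,0,0,0,0)$ and is feasible.

Let $z$ be a strict-sense process with final time $T$, with $x_1(T)=1$, and sufficiently $\mathrm d$-close to $\bar z$. Since $\int|\bar w-\bar a|\,ds=1$, we have
$$\int_0^T|x_3'''|\,dt=\int_0^T|u-1|\,dt=\int_0^S|w-a|\,ds\le2.$$
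Extend $x_3$ by zero for $t<0$. Then (6.1) gives $x_4(T)^3\le4C_0x_5(T)$. Also $x_5(T)>0$, because $x_3''(T)=1$. So $z$ is not feasible, and there is a $\mathrm d$-local gap at $\bar z$.

Now take $u_j(t):=1+\eta'''(jt)\ge0$. It gives $x_3(t)=j^{-3}\eta(jt)$ and $x_1(T)=0$, together with
$$x_4(T)=Tj^{-4}\int_0^1\eta'^2,\qquad x_5(T)=Tj^{-12}\int_0^1\eta^4.$$
By (6.2), $x_4(T)^3>5C_0x_5(T)$. Add $1/\delta_j$ to $u_j$ on $[T-\delta_j,T]$, with $\delta_j\in(0,1/j)$ so small that this strict inequality persists. The resulting strict-sense processes have $x_1(T)=1$ and energy $T+1$, so they are feasible.

Their monotone curves $(t,\beta)=(t,t+x_1)$ converge to that of $\bar z$, and $x_2,\dots,x_5$ tend uniformly to zero. Hence these processes converge to $\bar z$ in $\mathrm d_\infty$, and there is no $\mathrm d_\infty$-local gap. ∎
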